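\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib,enumitem}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathscr F}
\newcommand{\D}{\mathsf D}
\newcommand{\G}{\mathsf G}
\newcommand{\BR}{\mathsf B}
\newcommand{\cA}{\mathcal A}
\newcommand{\ind}[1]{\mathbf 1_{#1}}

\title{Joint Investment under Small Frictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Investment timing games between two firms often have a continuum of equilibria in which both firms invest at the same late date. These equilibria rely on instantaneous reactions. We ask which of them are limits of exact equilibria when each firm can act only at the arrivals of its own Poisson clock and the arrival rate $\lambda$ grows. In the standard deterministic model with investments that are substitutes, none after the follower's date is. For general stochastic revenue streams, with substitutes and a growth bound, every uniformly strict one is, provided that its date is unforeseeable in the way Brownian hitting times are. If demand is a geometric Brownian motion, then among the strict equilibrium thresholds only the Pareto best is a limit of stationary equilibria. For symmetric firms, growth rate $\mu>0$ and volatility $\sigma$ of order $\lambda^{-1/2}$, we determine exactly which strict thresholds survive. The answer depends on $\lambda\sigma^2/\mu^2$ through a closed-form threshold that moves from risk dominance to payoff dominance.
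\end{abstract}

\section{Introduction}

Competition for an irreversible investment need not end in a race. Besides their preemption equilibrium, \citet{FT} find a continuum of equilibria in which two firms pass up a first-mover advantage and later invest together. Such equilibria recur in stochastic models \citep{Weeds,PK,BLM}, where they are often read as tacit collusion. \citet{Steg} treats them for general revenue streams. For the standard Brownian model he obtains an interval of equilibrium thresholds, and he stresses that a firm may then invest only because its opponent does. The customary prediction is the Pareto best threshold.

All these equilibria use the idealization that a firm investing slightly ahead of the agreed date is matched in the same instant. If the reaction takes any time, the deviator earns a monopoly premium meanwhile. That premium is small, but so is the loss from moving shortly before the agreed date. It is therefore unclear whether a game with quick but imperfect reactions has an exact equilibrium anywhere near joint investment.

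Here we keep the revenue streams of \citet{Steg} and let each firm act only at the arrivals of its own Poisson clock with rate $\lambda$. An outcome \emph{survives} if it is a limit of equilibrium outcomes as $\lambda\to\infty$. Three questions arise:
\begin{itemize}
\item Does late joint investment survive at all?
\item Does the friction single out one of the many thresholds?
\item How do the answers depend on the amount of uncertainty?
\end{itemize}

The first answer separates deterministic from stochastic models. Suppose that investments are substitutes, meaning that investing first raises a firm's revenue at least as much as investing second. In the standard deterministic model, every joint investment date after the follower's date then unravels, for every $\lambda$ (Theorem~\ref{thm:det}). With general revenue streams that obey a growth bound, a uniformly strict joint investment equilibrium survives if its date is \emph{unforeseeable} (Theorem~\ref{thm:surv}). This is a property of the stopping time alone. It holds for hitting times of It\^o processes with bounded coefficients and volatility bounded away from zero.

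The other two answers concern the model of \citet{PK}, in which demand is a geometric Brownian motion with growth rate $\mu$ and volatility $\sigma$. For fixed $\sigma>0$ and possibly asymmetric costs, the Pareto best threshold is the only strict one that survives in stationary equilibria (Theorem~\ref{thm:PK}). For symmetric firms, $\mu>0$ and $\lambda\sigma^2/\mu^2\to\kappa\in(0,\infty)$, the only strict threshold that can do so is the one at which
\begin{equation}\label{eq:intro}
\frac{\pi^0-\pi^B}{\pi^L-\pi^F}=\frac{2}{1+\sqrt{1+4\kappa}}.
\end{equation}
The left-hand side divides the revenue gain from delaying jointly by the revenue gap between leader and laggard. No higher threshold survives in any strategies. Lower strict ones survive, in history-dependent strategies, exactly if investments are substitutes (Theorem~\ref{thm:sharp}).

The closest earlier work on foundations is \citet{StegDisc}, who obtains the deterministic preemption equilibrium as a limit of equilibria on fine time grids. \citet{RS} provide strategies for the frictionless stochastic game, and \citet{StegSym} constructs its payoff-maximal symmetric equilibria. To our knowledge, the survival of joint investment under uncertainty has not been studied. Poisson opportunities are familiar from optimal stopping \citep{DW} and zero-sum stopping games \citep{LS}, and \citet{BJ} give uniqueness conditions for finite-state games with such moves. That a random horizon can halt unraveling is an old lesson from repeated games; here the horizon is chosen by the firms, and the issue is how random it must be. The idea of selecting equilibria by combining Poisson frictions with Brownian shocks is due to \citet{FP} and \citet{BFP}. In their large populations with reversible actions, vanishing frictions lead to risk dominance. With two firms and irreversible actions, \eqref{eq:intro} shows that the shocks move the threshold from risk dominance toward payoff dominance.

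Section~\ref{sec:model} sets up the game. Section~\ref{sec:eq} contains the results for general revenue streams and Section~\ref{sec:app} those for geometric Brownian motion. After the conclusion in Section~\ref{sec:conc}, Appendix~\ref{app:tech} supplies technical tools and Appendix~\ref{app:proofs} the proofs.

\section{The model}\label{sec:model}

Fix a probability space with a filtration $(\F_t)$ satisfying the usual conditions. There are two firms $i\in\{1,2\}$, and $j$ always denotes the opponent of $i$. Each firm can invest once. Firm $i$ earns $\pi^{0i}$ while nobody has invested, $\pi^{Li}$ while it alone has, $\pi^{Fi}$ while only $j$ has, and $\pi^{Bi}$ once both have. These streams are discounted to time zero and net of capitalized investment costs. They belong to the class $\mathscr E$ of progressively measurable processes $h$ with $\sup_t e^{\delta t}E|h_t|<\infty$, for a fixed $\delta>0$. Relations between streams or between strategies hold $P\otimes dt$-a.e.

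As in \citet{Steg}, investment never helps the opponent: $\pi^{Li}\ge\pi^{Bi}$ and $\pi^{0i}\ge\pi^{Fi}$. We do not need his ranking of the firms. Only three differences matter,
\[
a^i=\pi^{Li}-\pi^{Bi},\qquad b^i=\pi^{Bi}-\pi^{Fi},\qquad g^i=\pi^{0i}-\pi^{Bi}.
\]
They are the monopoly premium, the laggard's gain from investing, and the gain from delaying jointly. The two orders say that $a^i\ge0$ and $g^i+b^i\ge0$. Investments are \emph{substitutes} if
\begin{equation}\label{S}
\pi^{Li}-\pi^{0i}\ge\pi^{Bi}-\pi^{Fi},\quad\text{i.e.}\quad a^i-g^i\ge b^i,\qquad i=1,2.\tag{S}
\end{equation}
This is assumed only where stated.

\subsection{The investment timing game with frictions}

Without frictions, a firm that becomes follower at a stopping time $\vartheta$ invests at $\tau_F^i(\vartheta)$, the latest maximizer of $E[-\int_\vartheta^\tau b^i_s\,ds]$ over stopping times $\tau\ge\vartheta$.

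With frictions, each firm can invest only at the arrivals of a private Poisson process with rate $\lambda$. The two processes are independent of each other and of $\F_\infty$. Investments are observed at once. A \emph{strategy} for firm $i$ is a progressively measurable process $\alpha^i$ with values in $[0,1]$, the probability of using an opportunity if nobody has invested. It may depend on the whole exogenous history, including payoff-irrelevant signals in $(\F_t)$. A follower faces a one-person problem and, as in the frictionless game, uses the latest optimal rule.

\subsection{Payoffs and equilibrium}

For $h\in\mathscr E$, write $\D y=h$ if $y$ is the right-continuous version of $E[\int_t^\infty h_s\,ds\mid\F_t]$. Then $y\in\mathscr E$ and $y_\infty=0$. For bounded progressively measurable $k\ge0$, the equation $\D y+ky=h$ has the unique solution
\[
y_t=(\G_kh)_t:=E\Bigl[\int_t^\infty e^{-\int_t^sk_v\,dv}h_s\,ds\Bigm|\F_t\Bigr].
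\]
This is a solution by Fubini's theorem, and the only one by Lemma~\ref{lem:min}.

We measure all continuation payoffs net of the value of receiving $\pi^{Bi}$ from now on, and we suppress their dependence on $\lambda$. The follower's value $f^i$, the follower's rule $\chi^i$ and the leader's payoff $\ell^i\ge0$ are given by
\begin{align}
\D f^i&=-b^i+\lambda(-f^i)^+,\qquad\chi^i=\ind{\{f^i<0\}},\label{eq:f}\\
\D\ell^i&=a^i-\lambda\chi^j\ell^i.\label{eq:l}
\end{align}
While nobody has invested, firm $i$'s payoff $w^i$ from a profile $\alpha=(\alpha^1,\alpha^2)$ and its best reply value $u^i$ against $\alpha^j$ satisfy
\begin{align}
\D w^i&=g^i+\lambda\alpha^i(\ell^i-w^i)+\lambda\alpha^j(f^i-w^i),\label{eq:w}\\
\D u^i&=g^i+\lambda(\ell^i-u^i)^++\lambda\alpha^j(f^i-u^i).\label{eq:u}
\end{align}
The linear equations \eqref{eq:l} and \eqref{eq:w} just add up expected revenues. The other two are verified in Lemma~\ref{lem:br}.

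A profile is an \emph{equilibrium} if each strategy maximizes the firm's payoff from every stopping time on. Let $T^i$ be the resulting investment date of firm $i$, as leader or follower. Joint investment at a stopping time $\tau$ \emph{survives} if there are equilibria along some sequence $\lambda\to\infty$ such that $T^1$ and $T^2$ converge to $\tau$ in probability, as random variables in $[0,\infty]$. Our positive results hold along every such sequence.

\section{Equilibrium characterization}\label{sec:eq}

\subsection{Best replies}

Define the profile $\BR\alpha$ by $(\BR\alpha)^i=\ind{\{\ell^i>u^i\}}$, with $u^i$ from \eqref{eq:u}.

\begin{lemma}\label{lem:br}
Fix $\lambda>0$.
\begin{enumerate}
\item Equations \eqref{eq:f} and \eqref{eq:u} have unique solutions, which are the values of the respective problems. A strategy $\alpha^i$ is a best reply if and only if $\ind{\{\ell^i>u^i\}}\le\alpha^i\le\ind{\{\ell^i\ge u^i\}}$.
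\item Always $u^i\ge f^i$, and $\BR$ is nondecreasing.
\item If $\underline\alpha\le\bar\alpha$, $\underline\alpha\le\BR\underline\alpha$ and $\BR\bar\alpha\le\bar\alpha$, then an equilibrium lies between $\underline\alpha$ and $\bar\alpha$. There are a smallest and a largest equilibrium, called the \emph{slowest} and the \emph{fastest}.
\item If the firms are symmetric, then $u^1=u^2$ in every equilibrium.
\item Under \eqref{S}, for any stopping time $\tau$, the profile $\underline\alpha^i=\chi^i\ind{[\tau,\infty)}$ satisfies $\underline\alpha\le\BR\underline\alpha$.
\end{enumerate}
\end{lemma}

A more eager opponent lowers the value of waiting, so the monotone iteration of \citet{Topkis} applies. To show that investment can be delayed, it thus suffices to find one profile $\bar\alpha$ against which no firm wants to invest where $\bar\alpha=0$.

\subsection{Sufficient conditions for survival}

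Fix a discount rate $r>0$ and a stopping time $\tau$. For $t<\tau$ let
\[
S_t=E\Bigl[\int_t^\tau e^{-rs}ds\Bigm|\F_t\Bigr],\qquad
S^\lambda_t=E\Bigl[\int_t^\tau e^{-2\lambda(s-t)}e^{-rs}ds\Bigm|\F_t\Bigr],
\]
and set both to zero from $\tau$ on. Here $S$ is the discounted remaining time, and $S^\lambda$ is the part of it that precedes the next opportunity of either firm. Let $\phi_\lambda(\tau)\in[0,1]$ be the smallest constant with $S^\lambda\le\phi_\lambda(\tau)S$. We call $\tau$ \emph{unforeseeable} if $\phi_\lambda(\tau)\to0$ as $\lambda\to\infty$.

A fixed date in $(0,\infty)$ has $\phi_\lambda=1$. An unforeseeable date can nevertheless be predictable in the sense of stochastic analysis.

\begin{proposition}\label{prop:ito}
Let $\tau$ be the first zero of a process $dY_t=\mu_t\,dt+\sigma_t\,dW_t$ with $Y_0>0$, where $W$ is an $(\F_t)$-Brownian motion. If $|\mu_t|$, $|\sigma_t|$ and $1/|\sigma_t|$ are bounded by a constant before $\tau$, then $\phi_\lambda(\tau)=O(\lambda^{-1/2})$.
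\end{proposition}

Let $v^i=\G_0(g^i\ind{[0,\tau)})$ be the payoff from frictionless joint investment at $\tau$. We call joint investment at $\tau$ \emph{uniformly strict} if $\tau_F^i(\tau)=\tau$ and there are $c,K>0$ such that, for all large $\lambda$,
\begin{equation}\label{eq:strict}
v^i_t-\ell^i_t\ge cS_t-Ke^{-rt}/\lambda\qquad\text{on }\{t<\tau\},\quad i=1,2.
\end{equation}
So waiting beats leading by a margin proportional to the remaining time, up to the premium earned during one reaction time. We also use the growth bound
\begin{equation}\label{eq:growth}
E\Bigl[\sup_{s\ge t}\bigl(|b^i_s|+|g^i_s|\bigr)\Bigm|\F_t\Bigr]\le Ke^{-rt}\qquad\text{on }\{t<\tau\},\quad i=1,2.
\end{equation}
Both conditions involve only one-person problems.

\begin{theorem}\label{thm:surv}
Suppose that joint investment at $\tau$ is uniformly strict, \eqref{eq:growth} holds and $\tau$ is unforeseeable. Then for all large $\lambda$ the slowest equilibrium vanishes on $\{\lambda S_t>(4K/c)e^{-rt}\}$. If also \eqref{S} holds, then joint investment at $\tau$ survives.
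\end{theorem}

The firms may be tempted to invest once the remaining time $S$ is of order $1/\lambda$. The question is whether conceding this last stretch spoils the incentives before it. Near a Brownian threshold, the stretch begins at a distance of order $1/\lambda$, which is typically covered in a time of order $1/\lambda^2$. Hardly any opportunity falls into it, so the concession costs almost nothing.

\subsection{Unraveling without uncertainty}

With a deterministic date, the last stretch lasts about as long as the wait for an opportunity. Then the concession is costly and propagates backward.

\begin{theorem}\label{thm:det}
Let the revenue streams be deterministic and the filtration arbitrary. Suppose there are $t_0\le t_1<\infty$ such that, for both firms,
\begin{enumerate}
\item $\pi^{Bi}>\pi^{Fi}$ and $\pi^{Li}\ge\pi^{0i}$ after $t_0$;
\item $\pi^{Bi}>\pi^{0i}$ and $a^i$ is nonincreasing after $t_1$.
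\end{enumerate}
Then for every $\lambda$, in every equilibrium, both firms use every opportunity after $t_0$. In particular, joint investment at a date later than $t_0$ does not survive.
\end{theorem}

As the filtration is arbitrary, payoff-irrelevant signals cannot replace uncertainty about revenues.

\section{Applications}\label{sec:app}

Consider the model of \citet{PK},
\[
\begin{aligned}
\pi^{0i}_t&=e^{-rt}D_{00}x_t,&\qquad\pi^{Li}_t&=e^{-rt}(D_{10}x_t-rI^i),\\
\pi^{Fi}_t&=e^{-rt}D_{01}x_t,&\pi^{Bi}_t&=e^{-rt}(D_{11}x_t-rI^i).
\end{aligned}
\]
Here $dx_t=\mu x_t\,dt+\sigma x_t\,dW_t$, $x_0>0$, $\mu<r$, $D_{10}>D_{11}>D_{00}>D_{01}$ and $I^2\ge I^1>0$. Condition \eqref{S} reads $D_{10}-D_{00}\ge D_{11}-D_{01}$. The case $\sigma=0<\mu$ with $I^1=I^2$ is the model of \citet{FT} with exponentially falling cost \citep[see][]{Steg}. We identify a process $e^{-rt}y(x_t)$ with the function $y$. A profile is \emph{stationary} if each $\alpha^i_t$ is a fixed function of $x_t$.

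\subsection{Asymmetric costs and fixed volatility}

Let $\beta_+(q)>0>-\beta_-(q)$ be the roots of $\frac12\sigma^2\beta(\beta-1)+\mu\beta=q$, and write $\beta_\pm=\beta_\pm(r)$. For $\sigma=0<\mu$, put $\beta_+=r/\mu$. Let $\tau_z=\inf\{t\mid x_t\ge z\}$. The frictionless follower problem and the problem of choosing the best date for joint investment are uniquely solved by the standard thresholds
\[
x_F^i=\frac{\beta_+}{\beta_+-1}\,\frac{(r-\mu)I^i}{D_{11}-D_{01}},\qquad
x_M^i=\frac{\beta_+}{\beta_+-1}\,\frac{(r-\mu)I^i}{D_{11}-D_{00}}.
\]
With $m^i(x)=(D_{11}-D_{00})x/(r-\mu)-I^i$, the frictionless payoffs from joint investment at $\tau_z$ (for $x\le z$) and from leading are
\[
v^i_z(x)=m^i(z)\Bigl(\frac xz\Bigr)^{\beta_+}-m^i(x),\qquad
\ell^i_\infty(x)=\frac{D_{10}-D_{11}}{r-\mu}\Bigl(x-x_F^j\Bigl(\frac x{x_F^j}\Bigr)^{\beta_+}\Bigr)^+.
\]
The function $m^i(x)x^{-\beta_+}$ has a positive derivative on $(0,x_M^i)$. Hence, for $z\le x_M^1$, $v^i_z$ is positive on $[0,z)$ and increases with $z$. Its left derivative at $z$ is negative if $z<x_M^1$.

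Call $z\in(x_F^2,x_M^1]$ a \emph{strict threshold} if $v^i_z>\ell^i_\infty$ on $[0,x_F^2]$ for both firms. The strict thresholds form an interval $(\underline z,x_M^1]$, possibly empty, and both firms prefer higher ones. They are the equilibrium thresholds of \citet[Proposition~4.3]{Steg} except for the lowest.

If $\sigma=0<\mu$ and \eqref{S} holds, then no strict threshold $z>x_0$ survives. This is Theorem~\ref{thm:det} with $t_0=\tau_{x_F^2}$ and $t_1=\tau_{x_M^2}$. Any positive volatility reverses the conclusion.

\begin{theorem}\label{thm:PK}
Let $\sigma>0$ and let $z>x_0$ be a strict threshold.
\begin{enumerate}
\item Under \eqref{S}, joint investment at $\tau_z$ survives.
\item With or without \eqref{S}, it survives in stationary equilibria if and only if $z=x_M^1$.
\end{enumerate}
\end{theorem}

The threshold $x_M^1$ is the one at which firm 1's payoff satisfies smooth pasting. Without frictions, that is only an efficiency property. With frictions, stationarity forces it. Above $x_F^2$ the gap between leading and following is of order $1/\lambda$, and it is at stake at rate at most $\lambda$. The pressure to invest is therefore a bounded flow, which cannot put a kink into both firms' values. History-dependent equilibria escape this because they need not return to waiting when demand falls back below $z$.

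\subsection{Vanishing volatility}

To locate the transition between the two cases, let $I^1=I^2=I$ and $\mu>0$, and let $\sigma>0$ depend on $\lambda$ such that
\begin{equation}\label{eq:kappa}
\lambda\sigma^2/\mu^2\to\kappa\in(0,\infty).
\end{equation}
Thresholds and strictness now refer to the limit model $\sigma=0$, where $x_F=rI/(D_{11}-D_{01})$ and $x_M=rI/(D_{11}-D_{00})$. A threshold $z$ survives if the investment dates of some equilibria converge in probability to $\mu^{-1}\log(z/x_0)$. Define
\[
\theta=\frac2{1+\sqrt{1+4\kappa}},\qquad
x_\theta=\frac{(1+\theta)\,rI}{D_{11}-D_{00}+\theta(D_{10}-D_{01})}.
\]
The state $x_\theta$ solves \eqref{eq:intro}, and $x_\theta<x_M$.

\begin{theorem}\label{thm:sharp}
In the symmetric model with $\mu>0$ and \eqref{eq:kappa}, let $z>x_0$ be a strict threshold. Then $\phi_\lambda(\tau_z)\to\theta$, and the following holds.
\begin{enumerate}
\item If $z>x_\theta$, then $z$ does not survive.
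\item If $z=x_\theta$, then $z$ survives in stationary equilibria.
\item If $z<x_\theta$, then $z$ does not survive in stationary equilibria, and it survives if and only if \eqref{S} holds.
\end{enumerate}
\end{theorem}

Thus the index from Section~\ref{sec:eq} gives an exact criterion in this model. With substitutes, a strict threshold survives if and only if
\[
\pi^0-\pi^B\ \ge\ \Bigl(\lim_{\lambda\to\infty}\phi_\lambda(\tau_z)\Bigr)\,(\pi^L-\pi^F)\qquad\text{at }z.
\]
As $\kappa\to\infty$, $x_\theta$ rises to the payoff dominant threshold $x_M$. As $\kappa\to0$, it falls to the state where $\pi^L+\pi^B=\pi^0+\pi^F$. Above that state, investing is the best reply to a fifty-fifty opponent in the static game of revenue rates, which is the criterion of risk dominance. If \eqref{S} fails, then $g>a$ on $[0,x_F]$, so all thresholds in $(x_F,x_M]$ are strict, and $x_\theta$ is one of them. It is then the only one that survives, even with history-dependent strategies.

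For an example with substitutes, take the right panel of Figure~1 in \citet{Steg}. It corresponds to $r=0.1$, $\mu=0.08$, $I=1$ and $(D_{00},D_{01},D_{10},D_{11})=(0.006,0,0.022,0.012)$. The strict thresholds run from $\underline z\approx9.4$ to $x_M\approx16.7$. From low initial demand, some of them survive exactly if $x_\theta>\underline z$, that is, if $\kappa$ exceeds a critical value of about $3.5$. For $\lambda=50$, this ratio corresponds to $\sigma\approx0.02$.

\section{Conclusion}\label{sec:conc}

Without frictions, the joint investment equilibria of the Brownian model look like those of its deterministic version. With small frictions and substitutes, the strict ones survive in the former and unravel in the latter. For symmetric firms the transition is governed by $\lambda\sigma^2/\mu^2$. At fixed positive volatility, stationarity singles out the Pareto best among the strict thresholds.

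These results select among joint investment outcomes; they do not say that preemption equilibria disappear. They are proved for Poisson opportunities, and other frictions may select differently. For general revenue streams, unforeseeability has only been shown to be sufficient.

\appendix

\section{Technical results}\label{app:tech}

\subsection{General revenue streams}

\begin{lemma}\label{lem:min}
Let $\vartheta$ be a stopping time. If $\D y\ge0$ on $\{y<0\}\cap[\vartheta,\infty)$, then $y\ge0$ on $[\vartheta,\infty)$.
\end{lemma}

\begin{proof}
Fix $t$ and let $\rho=\inf\{s\ge t\mid y_s\ge0\}$. Then $y_\rho\ge0$ by right-continuity and $y_\infty=0$. On $\{\vartheta\le t\}$, therefore, $y_t=E[\int_t^\rho\D y_s\,ds+y_\rho\mid\F_t]\ge0$.
\end{proof}

\begin{lemma}\label{lem:late}
Let $h\in\mathscr E$, and let $\tau^*$ be the latest maximizer of $E\int_\vartheta^\tau h_s\,ds$ over $\tau\ge\vartheta$. Let $R_n\ge\vartheta$ be stopping times for enlargements of $(\F_t)$ by independent randomization. If $E\int_\vartheta^{R_n}h_s\,ds$ tends to the maximum, then $P(R_n>\tau^*+\varepsilon)\to0$ for every $\varepsilon>0$.
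\end{lemma}

\begin{proof}
The Snell envelope of the continuous process $\int_0^th_s\,ds$ is a uniformly integrable martingale minus a continuous nondecreasing process $N$, and $\tau^*=\inf\{t\ge\vartheta\mid N_t>N_\vartheta\}$ \citep{ElK}. Independent enlargement preserves martingales. So $R_n$ falls short of the maximum by at least $E[N_{R_n}-N_\vartheta]$, which must tend to zero. As $N_{\tau^*+\varepsilon}>N_\vartheta$ on $\{\tau^*<\infty\}$, the claim follows.
\end{proof}

\subsection{Geometric Brownian motion}

This subsection covers both fixed $\sigma>0$ and the regime \eqref{eq:kappa}. In the latter, $x_F^i$, $v_z^i$ and $\ell^i_\infty$ denote the limits for $\sigma\to0$. Constants $C,c>0$ do not depend on $\lambda$, and $o(x)$ denotes a term bounded by $\varepsilon_\lambda x$ with $\varepsilon_\lambda\to0$.

The iterations in the proof of Lemma~\ref{lem:br} preserve functions of the state. Hence $f^i$ and $\ell^i$ are such functions, and the slowest and fastest equilibria are stationary. All payoffs are bounded in absolute value by $\G_0(a^i+|b^i|+|g^i|)\le Ce^{-rt}(1+x_t)$.

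On functions of the state, $\D$ acts as $r-\cA$ with $\cA=\frac12\sigma^2x^2\partial_x^2+\mu x\partial_x$. For $q\ge r$ and measurable $h$ of at most linear growth, the unique solution of $(q-\cA)y=h$ with at most linear growth is the resolvent
\begin{equation}\label{eq:green}
\mathsf R_qh(x)=\frac{2}{\sigma^2(\beta_+(q)+\beta_-(q))}\int_0^\infty\Bigl(e^{-\beta_-(q)s}h(xe^{-s})+e^{-\beta_+(q)s}h(xe^s)\Bigr)ds.
\end{equation}
It has a locally Lipschitz derivative and satisfies the equation a.e.

\begin{lemma}\label{lem:asy}
\leavevmode
\begin{enumerate}
\item Let $k\in\{1,2\}$ and $0<y'<y$. Suppose that $|h_\lambda|\le C\lambda(1+x)$, and that $h_\lambda\le h+o(x)$ on $[y',\infty)$ for an affine $h$. Then $k\lambda\mathsf R_{r+k\lambda}h_\lambda\le h+o(x)$ on $[y,\infty)$.
\item Let $y>x_F^j$. On $[y,\infty)$, for large $\lambda$, we have $\chi^j=1$, $\lambda\ell^i=a^i+o(x)$ and $\lambda f^j=-b^j+o(x)$.
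\item $\ell^i\le\ell^i_\infty+o(1)$ uniformly on bounded sets.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $q=r+k\lambda$. We have $\mathsf R_q1=1/q$ and $\mathsf R_qx=x/(q-\mu)$. Starting from $x\ge y$, the states below $y'$ contribute at most $C\lambda(y'/y)^{\beta_-(q)}$. This vanishes in the limit because $\beta_-(q)\ge c\sqrt\lambda$.

(ii) Above the frictionless follower threshold, any positive delay has a negative payoff, so $f^j<0$ there. Now apply (i), with both signs, to
\[
(r+\lambda-\cA)\ell^i=a^i+\lambda(1-\chi^j)\ell^i,\qquad(r+\lambda-\cA)f^j=-b^j+\lambda(1-\chi^j)f^j.
\]

(iii) Fix $y>x_F^j$. Above $y$ use (ii). For $x\le y$ we have $\ell^i(x)\le E_x\int_0^{\tau_y}a^i_s\,ds+\ell^i(y)$, and $\ell^i(y)\to0$. The expectation is given by the formula for $\ell^i_\infty$ with $y$ in place of $x_F^j$. Let $\lambda\to\infty$ and then $y\downarrow x_F^j$.
\end{proof}

\begin{lemma}\label{lem:val}
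If a threshold $z>x_0$ survives along a sequence of stationary equilibria, then $u^i\to v^i_z$ uniformly on compact subsets of $(x_0,z)$.
\end{lemma}

\begin{proof}
Let $y_\lambda\to y\in(x_0,z)$, $\rho=\tau_{y_\lambda}$ and $T=T^1\wedge T^2$. By the strong Markov property,
\[
E\bigl[e^{-r\rho}\ind{\{T>\rho\}}\bigr]u^i(y_\lambda)=E\Bigl[\ind{\{T>\rho\}}\Bigl(\int_\rho^Tg^i_s\,ds+\int_T^{T^j}a^i_s\,ds-\int_T^{T^i}b^i_s\,ds\Bigr)\Bigr].
\]
In probability, $\rho\to\tau_y$ and $T^1,T^2\to\tau_z$, the hitting times in the limit model, and $\tau_y<\tau_z$ where $\tau_y<\infty$. The streams are fixed or converge in $L^1(P\otimes dt)$. So the factor on the left tends to $Ee^{-r\tau_y}>0$, and the right-hand side tends to $E[e^{-r\tau_y}]v^i_z(y)$.
\end{proof}

\begin{lemma}\label{lem:id}
Put $\gamma_\pm=\beta_\pm(r+2\lambda)$ and $\theta_\lambda=\beta_-/(\beta_-+\gamma_+)$. If $d=-\mathsf R_rh_-=\mathsf R_{r+2\lambda}h_+$, then
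\begin{equation}\label{eq:id}
\tfrac12\sigma^2\beta_-\gamma_+\,d(x)=\theta_\lambda H_+(x)-(1-\theta_\lambda)H_-(x),
\end{equation}
where
\[
H_+(x)=\int_0^\infty\gamma_+e^{-\gamma_+s}h_+(xe^s)\,ds,\qquad H_-(x)=\int_0^\infty\beta_-e^{-\beta_-s}h_-(xe^{-s})\,ds.
\]
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:green} gives $\frac12\sigma^2(xd'+\gamma_-d)=H_+/\gamma_+$ and $\frac12\sigma^2(xd'-\beta_+d)=H_-/\beta_-$. Subtract, and use $\beta_++\gamma_-=\beta_-+\gamma_+$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[\bf Proof of Lemma \ref{lem:br}]
We drop the index $i$ where possible.

(i) Both equations have the form $\D y+ky=h+\lambda(\zeta-y)^+$, with $\zeta=0$ or $\zeta=\ell$. Let $Y=\G_0(|h|+|\D\zeta|)\ge|\zeta|$. The monotone map $y\mapsto\G_{k+\lambda}(h+\lambda\max\{y,\zeta\})$ preserves the order interval $[-Y,Y]$. Its iterates from $-Y$ increase to a solution, by dominated convergence. For any solution $u$ of \eqref{eq:u} and any $\alpha^i$, subtracting \eqref{eq:w} gives
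\[
u-w=\lambda\,\G_{\lambda(\alpha^1+\alpha^2)}\bigl((\ell-u)^+-\alpha^i(\ell-u)\bigr)\ge0.
\]
Equality holds throughout exactly under the stated condition on $\alpha^i$. So $u$ is the value and is unique. The same computation applies to the follower, for whom $\chi$ is the smallest optimal rule.

(ii) As $\ell\ge0$ and $g+b\ge0$, on $\{u<f\}$ we have
\[
\D(u-f)=g+b+\lambda\bigl[(\ell-u)^+-(-f)^+\bigr]+\lambda\alpha^j(f-u)\ge0.
\]
So $u\ge f$ by Lemma~\ref{lem:min}. Let $\tilde u$ be the value against $\tilde\alpha^j\ge\alpha^j$. On $\{u<\tilde u\}$,
\begin{equation}\label{eq:comp}
\D(u-\tilde u)=\lambda\bigl[(\ell-u)^+-(\ell-\tilde u)^+\bigr]+\lambda\bigl[\tilde\alpha^j(\tilde u-f)-\alpha^j(u-f)\bigr]\ge0.
\end{equation}
Hence $u\ge\tilde u$, and $\BR$ is nondecreasing.

(iii) The profiles $\BR^n\underline\alpha$ increase to some $\alpha\le\bar\alpha$. The associated values $u_n\ge f$ decrease, and by dominated convergence their limit $u$ solves \eqref{eq:u} for $\alpha$. Since $\ind{\{\ell>u_n\}}\uparrow\ind{\{\ell>u\}}$, $\alpha$ is an equilibrium. Every equilibrium $\alpha'$ satisfies $\BR\alpha'\le\alpha'$, so starting from $0$ yields the smallest one. The largest is obtained in the same way by iterating $\ind{\{\ell\ge u\}}$ downward from $1$.

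(iv) On $\{u^1<u^2\}$ we have $\alpha^1\ge\alpha^2$ by (i). So \eqref{eq:comp} holds there with $(u,\tilde u,\alpha^j,\tilde\alpha^j)=(u^1,u^2,\alpha^2,\alpha^1)$. Thus $u^1\ge u^2$, and likewise $u^2\ge u^1$.

(v) Let $u$ be the value against $\underline\alpha^j$ and $y=\ell-u+f$. On $[\tau,\infty)$,
\[
\D y=(a-g-b)-\lambda\chi^jy+\lambda\bigl[(-f)^+-(\ell-u)^+\bigr].
\]
This is nonnegative where $y<0$. Hence $\ell-u\ge-f$ on $[\tau,\infty)$, and $-f>0$ where $\chi^i=1$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:ito}]
Up to $\tau$, the process $e^{-qt-\gamma Y_t}$ with $q,\gamma>0$ is bounded, and its drift has the sign of $\frac12\sigma_t^2\gamma^2-\mu_t\gamma-q$. For $q=r$ it is a supermartingale if $\gamma=\gamma_0$ is small. For $q=r+2\lambda$ it is a submartingale for some $\gamma=\Gamma\ge\gamma_0$ with $\Gamma=O(\sqrt\lambda)$. By optional sampling, on $\{t<\tau\}$,
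\[
\frac{S^\lambda_t}{S_t}=\frac r{r+2\lambda}\,\frac{1-E[e^{-(r+2\lambda)(\tau-t)}\mid\F_t]}{1-E[e^{-r(\tau-t)}\mid\F_t]}
\le\frac r{r+2\lambda}\,\frac{1-e^{-\Gamma Y_t}}{1-e^{-\gamma_0Y_t}}\le\frac{r\Gamma}{(r+2\lambda)\gamma_0}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:surv}]
Write $e_t=e^{-rt}$, $k=4K/c$, $C=2K(k+1)$ and $\phi=\phi_\lambda(\tau)$. Take $\lambda$ so large that \eqref{eq:strict} holds, $4k\phi\le1$ and $2C\phi\le c$. For both firms let
\[
\bar\alpha^i=\ind{\{\lambda S\le ke\}},
\]
which equals one from $\tau$ on. We first show $\BR\bar\alpha\le\bar\alpha$. Fix a firm, drop its index, and let $u$ be its value against $\bar\alpha$.

A follower can use the next opportunity, so $f\ge-\G_\lambda|b|$. Frictions cannot raise a follower's value, so $f_\tau\le0$ by $\tau_F(\tau)=\tau$. Let $y=\G_0(\ind{[\tau,\infty)}\D f)$. It equals $E[f_\tau\mid\F_t]$ before $\tau$ and $f$ from $\tau$ on. By \eqref{eq:growth}, on $[0,\tau)$,
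\[
f\ge-Ke/\lambda,\qquad-Ke/\lambda\le y\le0,\qquad v\le KS.
\]
Define
\[
\underline u=v+y-CS^\lambda.
\]
From $\tau$ on, $\underline u=f\le u$. Before $\tau$, we have $\underline u\le v$ and $\D\underline u=g-C(e-2\lambda S^\lambda)$. Hence on $\{u<\underline u\}$,
\[
\D(u-\underline u)\ge C(e-2\lambda S^\lambda)-\lambda\bar\alpha^j(v-f).
\]
Where $\bar\alpha^j=0$, this is nonnegative because $2\lambda S^\lambda\le e$. Where $\bar\alpha^j=1$, we have $2\lambda S^\lambda\le2\phi ke\le e/2$ and $\lambda(v-f)\le K(k+1)e=Ce/2$, so it is nonnegative again. Lemma~\ref{lem:min} gives $u\ge\underline u$. Where $\bar\alpha=0$, we have $e/\lambda<S/k$, and \eqref{eq:strict} yields
\[
u-\ell\ge cS-2Ke/\lambda-C\phi S\ge(c-2K/k-C\phi)S\ge0.
\]
Thus $\BR\bar\alpha\le\bar\alpha$. By Lemma~\ref{lem:br}(iii) the slowest equilibrium lies below $\bar\alpha$, which is the first claim.

Under \eqref{S}, Lemma~\ref{lem:br}(iii) and (v) provide an equilibrium with $\chi^i\ind{[\tau,\infty)}\le\alpha^i\le\bar\alpha^i$. Nobody invests before $\rho=\inf\{t\mid\lambda S_t\le ke_t\}\le\tau$. Since
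\[
E\int_\rho^\tau e^{-rs}ds=ES_\rho\le k/\lambda,
\]
we have $\rho\to\tau$ in probability. Let $R^i$ be firm $i$'s first opportunity after $\tau$ at which $\chi^i=1$. Then $T^i\le R^i$, whether or not the opponent has invested. Moreover,
\[
0\ge E\int_\tau^{R^i}(-b^i_s)\,ds=Ef^i_\tau\ge-E\int_\tau^\infty e^{-\lambda(s-\tau)}|b^i_s|\,ds\to0.
\]
So $R^i$ is asymptotically optimal in the frictionless follower problem, whose latest solution is $\tau$. By Lemma~\ref{lem:late}, $R^i\to\tau$, and hence $T^i\to\tau$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:det}]
From $t_0$ on, any delay costs a follower revenue. So $f^i<0$ and $\chi^i=1$ there, and $f^i$ and $\ell^i$ are deterministic. Fix an equilibrium and put $d^i=\ell^i-u^i$ and $p^i=a^i-g^i$. By \eqref{eq:l} and \eqref{eq:w}, after $t_0$,
\begin{equation}\label{eq:d}
\D d^i+\lambda(\alpha^1+\alpha^2)d^i=(1-\alpha^j)(p^i-\lambda\ell^i)+\alpha^j(p^i-\lambda f^i).
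\end{equation}
After $t_0$ we have $p^i\ge0$ and thus $p^i-\lambda f^i>0$. After $t_1$, monotonicity of $a^i$ gives $\lambda\ell^i\le a^i$, so also $p^i-\lambda\ell^i\ge-g^i>0$. Hence $d^i>0$ and $\alpha^1=\alpha^2=1$ after $t_1$.

Let $t^*$ be the smallest number $t\ge t_0$ such that $\alpha^1=\alpha^2=1$ a.e.\ on $\Omega\times[t,\infty)$. By \eqref{eq:d},
\[
d^i_{t^*}=\int_{t^*}^\infty e^{-2\lambda(s-t^*)}(p^i_s-\lambda f^i_s)\,ds
\]
is a positive constant. For $t\in[t_0,t^*]$, \eqref{eq:d} gives
\[
d^i_t\ge e^{-2\lambda(t^*-t)}d^i_{t^*}-\lambda\int_t^{t^*}\ell^i_s\,ds.
\]
If $t^*>t_0$, this is positive for both firms on a deterministic interval before $t^*$. Both then invest on that interval, contradicting the choice of $t^*$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:PK}]
\emph{Step 1: thresholds $z<x_M^1$.} We check the hypotheses of Theorem~\ref{thm:surv} for $\tau_z$. It is unforeseeable by Proposition~\ref{prop:ito} with $Y=\log(z/x)$. The bound \eqref{eq:growth} holds because $x_t<z$ before $\tau_z$ and $E\sup_se^{-rs}x_s<\infty$ for $\mu<r$. Further, $\tau_F^i(\tau_z)=\tau_z$ since $z>x_F^2$.

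Before $\tau_z$ we have $S_t=e^{-rt}S(x_t)$ with $S(x)=(1-(x/z)^{\beta_+})/r$. Fix $y\in(x_F^2,z)$. On $[0,y]$, $v^i_z-\ell^i_\infty$ is continuous and positive, so \eqref{eq:strict} holds there by Lemma~\ref{lem:asy}(iii). On $[y,z)$, we have $v^i_z\ge cS$, because $v^i_z$ is positive and has a negative left derivative at $z$. There also $\ell^i\le C/\lambda$ by Lemma~\ref{lem:asy}(ii). So Theorem~\ref{thm:surv} applies, which proves (i) for $z<x_M^1$.

\emph{Step 2: the threshold $z=x_M^1$.} Consider the slowest equilibrium, which is stationary, and let $T=T^1\wedge T^2$. Fix $y\in(x_0\vee x_F^2,z)$ and a strict threshold in $(y,z)$. Apply Step 1 and the first claim of Theorem~\ref{thm:surv}, which does not use \eqref{S}, to that threshold. For large $\lambda$, the equilibrium vanishes before $\tau_y$. By stationarity it vanishes a.e.\ on $(0,y)$.

As $u^1(y)\ge f^1(y)\ge-C/\lambda$, we obtain $u^1(x_0)\ge v^1_y(x_0)-C/\lambda$. At $T$ the state is at least $y$, where $f^1\le0$ and $\ell^1\le Cx/\lambda$. Since $e^{-rt}x_t$ is a supermartingale,
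\[
u^1(x_0)\le E\int_0^Tg^1_s\,ds+C/\lambda.
\]
As $y<z$ is arbitrarily close to $z$, $T$ is asymptotically optimal for $\sup_\tau E\int_0^\tau g^1_s\,ds$. The only solution of that problem is $\tau_z$. Lemma~\ref{lem:late} and $T\ge\tau_y$ give $T\to\tau_z$. Where $\tau_z<\infty$, the state stays above $x_F^2$ on a neighborhood of $\tau_z$, and there a follower uses the next opportunity. So both dates converge to $\tau_z$. This completes (i) and proves sufficiency in (ii).

\emph{Step 3: necessity in (ii).} Suppose that $z<x_M^1$ survives in stationary equilibria. Let $U$ be a compact interval in $(x_F^2,\infty)$ with $z$ in its interior. On $U$, $\ell^i$ and $|f^i|$ are at most $C/\lambda$. By \eqref{eq:u},
\[
\cA u^i\le ru^i-g^i+\lambda\alpha^j(u^i-f^i).
\]
Where $u^i\le u^j$ and $\alpha^j>0$, we have $u^i\le u^j\le\ell^j\le C/\lambda$. Hence $\cA u^i\le C$ a.e.\ on $U\cap\{u^i\le u^j\}$.

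Pass to the natural scale $\xi$, in which $\cA$ is a positive continuous multiple of $d^2/d\xi^2$. Kato's inequality says that $|y|''\ge\operatorname{sgn}(y)\,y''$ in distributions if $y''$ is locally integrable. Applied to $u^1-u^2$, it shows that $n=\min\{u^1,u^2\}$ satisfies $n''\le C$ on $U$. Also $n\ge\min\{f^1,f^2\}\ge-C/\lambda$. For small $h>0$ and $\xi$ near $\xi(z)$, therefore,
\[
n(\xi-h)\le2n(\xi)-n(\xi+h)+Ch^2\le2n(\xi)+C/\lambda+Ch^2.
\]
Take $\xi<\xi(z)$, let $\lambda\to\infty$ using Lemma~\ref{lem:val}, and then let $\xi\uparrow\xi(z)$. This gives $\min_iv^i_z\le Ch^2$ at $\xi(z)-h$. But both functions $v^i_z$ vanish at $z$ with a negative left derivative, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sharp}]
Under \eqref{eq:kappa}, the quadratic formula gives
\[
\beta_+\to r/\mu,\qquad\sigma^2\beta_-\to2\mu,\qquad\sigma^2\gamma_\pm\to\mu\bigl(\sqrt{1+4\kappa}\mp1\bigr).
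\]
So $\theta_\lambda\to\theta$, and $\beta_-$, $\gamma_\pm$ and $\sigma^2\beta_-\gamma_+$ are all of exact order $\lambda$. Moreover,
\[
\phi_\lambda(\tau_z)=\sup_{x<z}\frac r{r+2\lambda}\,\frac{1-(x/z)^{\gamma_+}}{1-(x/z)^{\beta_+}}=\frac{r\gamma_+}{(r+2\lambda)\beta_+}=\frac{\beta_-}{\gamma_-}\to\theta.
\]

Write $A=a+b=(D_{10}-D_{01})x-rI$, which is at least $a>0$ on $[x_F,\infty)$. The affine function $\theta A-g$ is increasing and vanishes at $x_\theta$.

Let both firms use the same stationary strategy $\alpha$. Let $w$ be their common payoff and $d=\ell-w$. Put $g_\lambda=g-a+\lambda\chi\ell$ and $A_\lambda=\lambda(\ell-f)$. By \eqref{eq:l} and \eqref{eq:w},
\begin{equation}\label{eq:h}
\begin{aligned}
h_-&:=-(r-\cA)d=g_\lambda-\alpha(A_\lambda-2\lambda d),\\
h_+&:=(r+2\lambda-\cA)d=\alpha A_\lambda-g_\lambda+2\lambda(1-\alpha)d.
\end{aligned}
\end{equation}
On every half-line $[y,\infty)$ with $y>x_F$, Lemma~\ref{lem:asy}(ii) gives $g_\lambda=g+o(x)$ and $0\le A_\lambda=A+o(x)$. Everywhere $|h_\pm|\le C\lambda(1+x)$. Thus, for fixed $\varepsilon>0$ and $x\ge x_F$, the range $s\ge\varepsilon$ contributes only $o(x)$ to the averages $H_\pm(x)$ in Lemma~\ref{lem:id}.

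A stationary equilibrium fits this setting with $\alpha=(\alpha^1+\alpha^2)/2$, by Lemma~\ref{lem:br}(iv) and by averaging \eqref{eq:w} over the firms. In that case $\alpha=1$ on $\{d>0\}$ and $\alpha=0$ on $\{d<0\}$. Steps 1--3 concern stationary equilibria, and their estimates are uniform over them.

\emph{Step 1: bounds.} Since $(1-\alpha)d\le0$, on every half-line $[y,\infty)$ with $y>x_F$,
\begin{equation}\label{eq:hp}
h_+\le A-g+o(x),\quad\text{with equality where }\alpha=1.
\end{equation}
Lemma~\ref{lem:asy}(i) then gives, on every such half-line,
\begin{equation}\label{eq:dbound}
2\lambda d\le A-g+o(x).
\end{equation}
Inserting this in \eqref{eq:h} yields $h_-\le(1-\alpha)g+o(x)$. Hence
\begin{equation}\label{eq:hm}
h_-\le g^++o(x),\qquad\text{and }h_-=g+o(x)\text{ where }\alpha=0.
\end{equation}

\emph{Step 2: if $y>x_F\vee x_\theta$, then $d>0$ on $[y,\infty)$ for large $\lambda$.} For fixed large $\lambda$, we have $(r+2\lambda\alpha-\cA)d=\alpha A_\lambda-g_\lambda\ge cx-C_\lambda$ on $(0,\infty)$, for some constant $C_\lambda$. Therefore $d(x)\ge cx/(r+2\lambda-\mu)-C_\lambda/r$, which is positive for large $x$. If the claim fails, $d$ has a largest zero $x\ge y$, and $\alpha=1$ above it. By \eqref{eq:id}, \eqref{eq:hp} and \eqref{eq:hm},
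\[
0\ge\theta(A-g)(x)-(1-\theta)g^+(x)-o(x)\ge(\theta A-g^+)(x)-o(x).
\]
But $\theta A-g^+=\min\{\theta A-g,\theta A\}\ge cx$ on $[y,\infty)$, a contradiction for large $\lambda$.

\emph{Step 3: let $x_F<y<y'<y''<x_\theta$. For large $\lambda$, if $d<0$ on $[y,y']$, then $d<0$ on $[y,y'']$.} Otherwise $d$ has a first zero $x\in(y',y'']$, and $\alpha=0$ on $[y,x)$. By \eqref{eq:id}, \eqref{eq:hp} and \eqref{eq:hm},
\[
0\le\theta(A-g)(x)-(1-\theta)g(x)+o(1)\le(\theta A-g)(y'')+o(1).
\]
The right-hand side is negative for large $\lambda$.

\emph{Step 4: let $y<x_\theta$ be a strict threshold and $\alpha=\ind{[y,\infty)}$. For large $\lambda$,}
\begin{equation}\label{eq:margin}
d\le-c/\lambda\qquad\text{on }(0,y].
\end{equation}
By \eqref{eq:h}, $h_+=A_\lambda-g_\lambda$ above $y$ and $h_-=g_\lambda$ below $y$. So the right-hand side of \eqref{eq:id} at $y$ tends to $(\theta A-g)(y)<0$. This proves \eqref{eq:margin} at $y$, and in particular $w(y)>0$. Nobody invests below $y$, so $w\ge v_y-o(1)$ uniformly on $(0,y]$. Fix $y_1\in(x_F,y)$. By strictness and Lemma~\ref{lem:asy}(iii), $d$ is bounded by a negative constant on $(0,y_1]$. On $(y_1,y)$,
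\[
(r-\cA)(-d-c/\lambda)=g+o(1)>0,
\]
because $y<x_M$. The function $-d-c/\lambda$ is nonnegative at both endpoints, so the maximum principle gives \eqref{eq:margin}.

The best reply value is at least $w$, so $\BR\alpha\le\alpha$. Hence the slowest equilibrium vanishes below $y$.

\emph{Step 5: parts (i) and (ii).} For (i), choose $y\in(x_0\vee x_F\vee x_\theta,z)$. By Step 2 the slowest equilibrium, and hence every equilibrium, equals one whenever $x_t\ge y$. The state converges in probability to $x_0e^{\mu t}$, locally uniformly in $t$. So the first investment occurs no later than $\mu^{-1}\log(y/x_0)$ in the limit, and $z$ does not survive.

For (ii), all thresholds slightly below $z=x_\theta$ are strict. By Steps 2 and 4, for any $\varepsilon>0$ and large $\lambda$, the slowest equilibrium is zero below $z-\varepsilon$ and one above $z+\varepsilon$. There $\chi=1$ as well. So both investment dates converge as required.

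\emph{Step 6: the negative claims in (iii).} Suppose that $z<x_\theta$ survives in stationary equilibria. Take an interval $[y,y']\subset(x_0\vee x_F,z)$. By Lemmas~\ref{lem:val} and \ref{lem:asy}(ii), $d\to-v_z<0$ uniformly on it. By Step 3, $\alpha=0$ on a fixed neighborhood of $z$ for large $\lambda$, which contradicts survival.

If \eqref{S} fails, then $(A-g)(x_F)=(D_{10}-D_{00})x_F-rI<0$. By \eqref{eq:dbound}, every stationary equilibrium has $d<0$ on a fixed interval $[y,y']\subset(x_F,z)$ close to $x_F$, for large $\lambda$. By Step 3 the fastest equilibrium vanishes on a fixed neighborhood of $z$. Then so does every equilibrium, and $z$ does not survive.

\emph{Step 7: survival in (iii) under \eqref{S}.} Take a strict threshold $y\in(x_0,z)$ and let both firms use
\[
\bar\alpha_t=\max\bigl\{\ind{\{x_t\ge y\}},\ind{\{t\ge\tau_z\}}\bigr\}.
\]
Let $\bar w$ be the resulting payoff and $w$ the payoff from Step 4. The two profiles agree before $\tau_z$. So, for $t<\tau_z$,
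\[
|\bar w_t-w_t|\le C\,E\Bigl[e^{-r\tau_z-2\lambda\int_t^{\tau_z}\ind{\{x_s\ge y\}}ds}\Bigm|\F_t\Bigr]=Ce^{-rt}\frac{\psi(x_t)}{\psi(z)}.
\]
Here $\psi$ is the $C^1$ solution of $(r+2\lambda\ind{[y,\infty)}-\cA)\psi=0$ that equals $(x/y)^{\beta_+}$ below $y$. Above $y$,
\[
\psi(x)=\frac{\gamma_-+\beta_+}{\gamma_++\gamma_-}\Bigl(\frac xy\Bigr)^{\gamma_+}+\frac{\gamma_+-\beta_+}{\gamma_++\gamma_-}\Bigl(\frac xy\Bigr)^{-\gamma_-}\ge\frac12\Bigl(\frac xy\Bigr)^{\gamma_+}
\]
for large $\lambda$. Where $\bar\alpha=0$, the two payoffs thus differ by at most $Ce^{-rt}(y/z)^{\gamma_+}$, which is exponentially small in $\lambda$. By \eqref{eq:margin}, $\bar w>\ell$ there, so $\BR\bar\alpha\le\bar\alpha$.

Lemma~\ref{lem:br}(iii) and (v) now give an equilibrium between $\chi\ind{[\tau_z,\infty)}$ and $\bar\alpha$. In it nobody invests before $\tau_y$. Each firm has invested by its first opportunity after $\tau_z$ at which $\chi=1$, and that date converges to $\mu^{-1}\log(z/x_0)$. Letting $y\uparrow z$ sufficiently slowly as $\lambda\to\infty$ shows that $z$ survives.
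\end{proof}

\begin{thebibliography}{99}

\bibitem[Blevins and Jeong(2026)]{BJ} Blevins, J.~R. and Y.~Jeong (2026). Multiplicity and uniqueness of equilibria in continuous-time dynamic discrete games. arXiv:2610.33660.

\bibitem[Boyer et~al.(2012)]{BLM} Boyer, M., P.~Lasserre and M.~Moreaux (2012). A dynamic duopoly investment game without commitment under uncertain market expansion. \emph{International Journal of Industrial Organization} 30, 663--681.

\bibitem[Burdzy et~al.(2001)]{BFP} Burdzy, K., D.~M. Frankel and A.~Pauzner (2001). Fast equilibrium selection by rational players living in a changing world. \emph{Econometrica} 69, 163--189.

\bibitem[Dupuis and Wang(2002)]{DW} Dupuis, P. and H.~Wang (2002). Optimal stopping with random intervention times. \emph{Advances in Applied Probability} 34, 141--157.

\bibitem[El~Karoui(1981)]{ElK} El~Karoui, N. (1981). Les aspects probabilistes du contr\^ole stochastique. In \emph{Lecture Notes in Mathematics} 876, 73--238. Springer.

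\bibitem[Frankel and Pauzner(2000)]{FP} Frankel, D. and A.~Pauzner (2000). Resolving indeterminacy in dynamic settings: The role of shocks. \emph{Quarterly Journal of Economics} 115, 285--304.

\bibitem[Fudenberg and Tirole(1985)]{FT} Fudenberg, D. and J.~Tirole (1985). Preemption and rent equalization in the adoption of new technology. \emph{Review of Economic Studies} 52, 383--401.

\bibitem[Liang and Sun(2019)]{LS} Liang, G. and H.~Sun (2019). Dynkin games with Poisson random intervention times. \emph{SIAM Journal on Control and Optimization} 57, 2962--2991.

\bibitem[Pawlina and Kort(2006)]{PK} Pawlina, G. and P.~M. Kort (2006). Real options in an asymmetric duopoly: Who benefits from your competitive disadvantage? \emph{Journal of Economics \& Management Strategy} 15, 1--35.

\bibitem[Riedel and Steg(2017)]{RS} Riedel, F. and J.-H. Steg (2017). Subgame-perfect equilibria in stochastic timing games. \emph{Journal of Mathematical Economics} 72, 36--50.

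\bibitem[Steg(2015)]{StegSym} Steg, J.-H. (2015). Symmetric equilibria in stochastic timing games. arXiv:1507.04797.

\bibitem[Steg(2016)]{Steg} Steg, J.-H. (2016). Preemptive investment under uncertainty. arXiv:1511.03863, version of May 28, 2016.

\bibitem[Steg(2018)]{StegDisc} Steg, J.-H. (2018). On preemption in discrete and continuous time. \emph{Dynamic Games and Applications} 8, 918--938.

\bibitem[Topkis(1979)]{Topkis} Topkis, D.~M. (1979). Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM Journal on Control and Optimization} 17, 773--787.

\bibitem[Weeds(2002)]{Weeds} Weeds, H. (2002). Strategic delay in a real options model of R\&D competition. \emph{Review of Economic Studies} 69, 729--747.

\end{thebibliography}
\end{document}
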